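# SHARP CONVERGENCE RATES FOR BRACKETING LINE SEARCHES WITH A CONVEX OR CONCAVE DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double secant step of Hager and Zhang has convergence order $1+\sqrt2$, and it places trial points on both sides of the minimizer of $\phi$ whenever $\phi'$ is convex or concave. We determine the cost of this guarantee for deterministic searches that sample $\phi'$ and have unlimited memory. If successive trial points must alternate sides, then $1+\sqrt2$ is optimal, however smooth $\phi$ is. If only the two points of each double step must straddle the minimizer, then for $\phi''>0$ and $\phi'''\ne0$ the optimal order is $(3+\sqrt5)/2$ on $C^3$ and $3$ on $C^4$, and it increases with the smoothness to $2+\sqrt2$. We also treat strongly convex $\phi$ with condition number $\kappa>1$ and a convex or concave derivative, without further smoothness. When the curvature bounds are known, the minimax bracket width after $n$ evaluations is $(\omega\log\kappa)^n/n!$, up to a factor polynomial in $n$ for fixed $\kappa$. Here $\omega=0.2784\ldots$ solves $\omega e^{1+\omega}=1$. On this class, guaranteed alternation asymptotically doubles the number of evaluations, while the weaker guarantee costs nothing to leading order.

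**Key words.** line search, secant method, bracketing, convergence order, lower bound, minimax search

**AMS subject classifications.** 65K05, 65H05, 65Y20

## 1. Introduction

We study how quickly a line search can enclose the solution $\alpha^*$ of
$$\min\{\phi(\alpha):0\le\alpha\le1\}$$
using values of $h=\phi'$. Let $\mathcal C$ be the set of continuous, strictly increasing functions $h$ on $[0,1]$ that are convex or concave and satisfy $h(0)<0<h(1)$.

A *search* is a deterministic rule that chooses each trial point $c_{k+1}\in[0,1]$ from $h(0),h(1),h(c_1),\dots,h(c_k)$. If it finds $\alpha^*$, it stays there. The points $0,1,c_1,c_2,\dots$ are the *nodes*. The *bracket* $[a,b]$ runs from the largest node with $h\le0$ to the smallest node with $h\ge0$, and $w_n$ denotes its width after $n$ trial points. The *order* of a run is its root convergence order per two evaluations,
$$\liminf_{j\to\infty}\,\bigl(\log(1/w_{2j})\bigr)^{1/j}.$$
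Logarithms are natural, and $h[x,y]$ and $h[x,y,z]$ are divided differences.

Let $\operatorname{secant}(x,y)=x-h(x)/h[x,y]$. For convex $h$, the step secant² of Hager and Zhang [6, section 4] samples
$$c=\operatorname{secant}(a,b),\qquad \bar c=\min\{b,\operatorname{secant}(a,c)\}.\tag{1.1}$$
For concave $h$ it is the mirror image of (1.1). We regard an extrapolation that is discarded in [6] as a repeated trial at the endpoint. Theorem 4.2 of [6] states that this iteration, without the bisection safeguard, converges locally with order $1+\sqrt2$ if $\phi\in C^3$, $\phi''(\alpha^*)>0$, and $\phi'''(\alpha^*)\neq0$. Two ordinary secant steps have the larger order $(3+\sqrt5)/2$. Hager and Zhang accept the loss in return for trial points on both sides of $\alpha^*$.

Their requirement can be made precise in two ways. We call a search

- *alternating* if $h(c_k)h(c_{k+1})\le0$ for every $h\in\mathcal C$ and every $k\ge1$;
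- *paired* if $h(c_k)h(c_{k+1})\le0$ for every $h\in\mathcal C$ and every odd $k$.

The iteration secant² has both properties. We show that its order is optimal among alternating searches but not among paired searches.

To state the optimal orders, let $\mathcal S_q$, $2\le q\le\infty$, consist of the $h\in\mathcal C\cap C^q[0,1]$ with $h'>0$ and $h''\ne0$ on $[0,1]$. Thus $q=2$ is the smoothness assumed in [6]. Let $\rho_q>1$ solve
$$\frac1{\rho-1}\sum_{i=0}^{\lceil q/2\rceil-1}\rho^{-i}+\sum_{i=1}^{\lfloor q/2\rfloor}\rho^{-i}=1.\tag{1.2}$$
The left side decreases in $\rho$ and increases in $q$. Hence $\rho_q$ is unique, and
$$\rho_2=\frac{3+\sqrt5}2,\qquad\rho_3=3,\qquad\rho_4=3.214\ldots,\qquad\rho_q\uparrow\rho_\infty=2+\sqrt2 .$$
We prove that no paired search guarantees an order above $\rho_q$ on $\mathcal S_q$, and that $\rho_q$ is attained for each finite $q$.

Without a guarantee on sides, Brent, Winograd, and Wolfe [2] showed that the best order of a root finder using values of $h$ is $2$ per evaluation, or $4$ in our units. For iterations without memory, Colbrook [3] recently proved the Kung–Traub conjecture. Neither result restricts the side on which a trial point falls. Our proof of Theorem 2.3 combines the perturbation idea of [2] with a restriction on every second point.

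Secant enclosures under convexity were studied by Schmidt and Leonhardt [9]. Deliberate overshooting, which our searches use, appears in the Illinois method [4] and in the methods of Alefeld, Potra, and Shi [1]. The latter reach a width order of about $2.78$ in our units for sufficiently smooth functions, without being required to be paired.

Convexity of $h$ is useful even when $h$ has no second derivative. Let $\mathcal C(\mu,L)$ consist of the $h\in\mathcal C$ with $\mu\le h[x,y]\le L$ for all $x\ne y$, where $0<\mu<L$, and put $\kappa=L/\mu$. These slope bounds are the strong convexity and Lipschitz conditions of [6, Theorem 2.2]. We prove that
$$n^{-C}\,\frac{(\omega\log\kappa)^n}{n!}\le\inf_{\text{searches}}\ \sup_{h\in\mathcal C(\mu,L)}w_n\le n^{C}\,\frac{(\omega\log\kappa)^n}{n!},\qquad \omega=e^{-1-\omega},\tag{1.3}$$
for $n\ge3$, where $C$ depends only on $\kappa$. This determines the number of evaluations needed for a given width up to an additive constant depending on $\kappa$.

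Gross and Johnson [5] formulated minimax search for a zero of a convex function, without slope bounds, as a dynamic program, which they solved numerically for small $n$. We borrow their description of the state by two endpoints and one extrapolated bound. Charging slow progress to a change of slope is familiar from Radzik's analysis [8] of Newton's method, where it gives iteration bounds of the form $\log/\log\log$. The recent preprint [7] studies minimax rates for concave equations when slopes of $h$ are also available. To our knowledge, the constant in (1.3) and the optimality results for alternating and paired searches are new.

Our improvements of (1.1) start from the observation that its second formula gives the pairing by itself.

**THEOREM 1.1.** *Let $h\in\mathcal C$ be convex and let $a<\alpha^*<b$. For any $c\in(a,b)$, the point $\bar c=\min\{b,\operatorname{secant}(a,c)\}$ lies in $(a,b]$, and $h(c)h(\bar c)\le0$.*

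*Proof.* The line interpolating $h$ at $x$ and $y$ has positive slope. It lies above the graph between $x$ and $y$ and below the graph elsewhere. Evaluating it at $\alpha^*$ gives
$$\operatorname{secant}(x,y)\ \begin{cases}\le\alpha^*&\text{if $\alpha^*$ is between $x$ and $y$,}\\ \ge\alpha^*&\text{otherwise.}\end{cases}\tag{1.4}$$
Apply this with $x=a$ and $y=c$, and note that $\operatorname{secant}(a,c)>a$ because $h(a)<0$. ∎

Each of our new searches begins with $c_1=1/2$. If $2h(1/2)\le h(0)+h(1)$, then $h\in\mathcal C$ is convex. Otherwise it is concave, and we work with the convex function $-h(1-t)$. We therefore describe these searches for convex $h$ only.

Section 2 establishes the optimal orders for smooth functions. Section 3 proves (1.3), and section 4 compares alternating and paired searches with that bound.

## 2. Convergence analysis for smooth functions

We use the standard error formula
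$$\operatorname{secant}(x,y)-\alpha^*=(x-\alpha^*)(y-\alpha^*)\frac{h[x,y,\alpha^*]}{h[x,y]}.\tag{2.1}$$
For convex $h\in\mathcal S_2$ and any $\gamma\in(0,1]$ with $\gamma\le\min h''/(2\max h')$, it gives
$$|\operatorname{secant}(x,y)-\alpha^*|\ge\gamma\,|x-\alpha^*|\,|y-\alpha^*|.\tag{2.2}$$
The next lemma shows that a point whose side is guaranteed cannot be more accurate than a secant point or an endpoint.

**LEMMA 2.1.** *Let $h\in\mathcal C$ be convex, and consider a finite set of nodes that contains $0$ and $1$ but not $\alpha^*$. Let $a^-<a<\alpha^*<b<b^+$ be the nearest nodes on each side. Define*
$$\ell=\operatorname{secant}(a,b),\qquad r=\min\{b,\operatorname{secant}(a^-,a),\operatorname{secant}(b,b^+)\},$$
*omitting any term whose node does not exist. If $g(c)\le0$ for every $g\in\mathcal C$ that agrees with $h$ at the nodes, then $c\le\ell$. If $g(c)\ge0$ for every such $g$, then $c\ge r$.*

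*Proof.* By (1.4), $a<\ell\le\alpha^*\le r$. Take $z\in[\ell,r]$ with $z<b$, and let $g$ be the piecewise linear interpolant of the data together with $(z,0)$. This function is strictly increasing. Its slope does not decrease at $z$ because $z\ge\ell$. It does not decrease at $a$ because $z\le\operatorname{secant}(a^-,a)$, or at $b$ because $z\le\operatorname{secant}(b,b^+)$. At the other nodes, convexity is inherited from $h$.

Thus $g\in\mathcal C$, and its zero is $z$. Taking $z=\ell$ proves the first claim, and letting $z\to r$ proves the second. ∎

A search makes the same next choice for any two functions that agree at the nodes. Hence Lemma 2.1 applies to every trial point after the first in an alternating search, and to every even-numbered trial point in a paired search. For alternating searches, this limits the order on each individual function.

**THEOREM 2.2.** *For any alternating search and any $h\in\mathcal S_2$ with $h(c_1)\ne0$, there is a constant $K$ such that*
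$$w_{2j}\ge\exp\bigl(-K(1+\sqrt2)^j\bigr)\quad\text{for all }j.$$
*In particular, the order is at most $1+\sqrt2$.*

*Proof.* By symmetry, assume that $h$ is convex. Put $E(x)=-\log(\gamma|x-\alpha^*|)\ge0$ and $\rho=1+\sqrt2$. By Lemma 2.1, (2.2), and induction, no trial point equals $\alpha^*$, and
$$\begin{aligned}
E(c_{k+1})&\le E(a)+E(b)&&\text{if }h(c_k)>0,\\
E(c_{k+1})&\le\max\{E(b),\,E(a^-)+E(a),\,E(b)+E(b^+)\}&&\text{if }h(c_k)<0.
\end{aligned}$$
Starting from the first trial point to the left of $\alpha^*$, label the trial points $x_1,y_1,x_2,y_2,\dots$. Let $M$ bound $E$ at $x_1$ and at all earlier nodes. We claim that
$$E(x_j)\le M\rho^j,\qquad E(y_j)\le\sqrt2M\rho^j .$$

Suppose that the claim holds up to and including $x_j$. The values of $E$ at two distinct left nodes have sum at most $M(\rho^j+\rho^{j-1})=\sqrt2M\rho^j$. Those at two right nodes have sum at most $2\sqrt2M\rho^{j-1}\le\sqrt2M\rho^j$. This proves the claim for $y_j$. It then follows that $E(x_{j+1})\le(1+\sqrt2)M\rho^j=M\rho^{j+1}$.

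Since the width is at least the distance from $\alpha^*$ to the nearest node, the theorem follows. ∎

In a paired search the odd-numbered points are unrestricted, so a difficult function has to be constructed. With $\rho=\rho_q$, define for all integers $j$
$$\lambda_{2j}=\rho^j,\qquad\lambda_{2j-1}=\rho^j-\rho^{j-1}.$$
By this definition and (1.2),
$$\lambda_k=\sum_{i=1}^q\lambda_{k-i}\quad(k\text{ odd}),\qquad\lambda_k=\lambda_{k-1}+\lambda_{k-2}\quad(k\text{ even}).\tag{2.3}$$

**THEOREM 2.3.** *Let $2\le q\le\infty$. For any paired search there are $h\in\mathcal S_q$ and a constant $M$ such that*
$$w_{2j}\ge\exp(-M\rho_q^{\,j})\quad\text{for all }j.$$
*When $q=\infty$, $h$ can be taken to be entire.*

*Proof.* Let $h_0(t)=(t-\frac12)+\frac12(t-\frac12)^2$. Let $\mathcal N$ consist of the $h\in C^2[0,1]$ with $|h^{(i)}-h_0^{(i)}|\le\frac14$ on $[0,1]$ for $i=0,1,2$. Every $h\in\mathcal N$ satisfies
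$$\tfrac14\le h'\le\tfrac74,\qquad h''\ge\tfrac34,\qquad h(0)\le-\tfrac18,\qquad h(1)\ge\tfrac38 .$$
Thus (2.2) holds with $\gamma=1/5$, and the zero of $h$ is at least $1/14$ from both endpoints.

Write $c_{-1}=0$ and $c_0=1$. Set $\epsilon_k=1$ for $k<-1$, set $\epsilon_{-1}=\epsilon_0=1/14$, and for $j\ge0$ let
$$\epsilon_{2j+1}=\eta_j\prod_{i=0}^{q-1}\epsilon_{2j-i},\qquad\epsilon_{2j+2}=\gamma\,\epsilon_{2j+1}\epsilon_{2j}.\tag{2.4}$$
The numbers $\eta_j\in(0,1]$ are specified below. Note that $\epsilon_{k+1}\le\epsilon_k/14$ for $k\ge0$.

We construct $h_j\in\mathcal N$, with zero $\alpha_j$, such that the run on $h_j$ satisfies
$$|c_k-\alpha_j|\ge\epsilon_k\qquad(-1\le k\le2j).\tag{2.5}$$
This holds for $j=0$. The rest of the argument has three steps.

I. *A perturbation that vanishes at the nodes.* Assuming (2.5), we find $\psi_j$ that vanishes at $c_{-1},\dots,c_{2j}$ and satisfies
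$$|\psi_j(t)|\ge4\epsilon_{2j+1}\quad\text{when }|t-\alpha_j|\le\epsilon_{2j}/2.\tag{2.6}$$
For such $t$, (2.5) gives $|t-c_k|\ge\epsilon_k/2$.

Suppose first that $q$ is finite. Fix a smooth $\chi$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Put $\delta=\epsilon_{2j-q+1}$, and let $S$ be the set of indices $k\in[-1,2j]$ with $|c_k-\alpha_j|<\delta$. By (2.5), $S\subset\{2j-q+2,\dots,2j\}$. The function
$$\Psi(t)=\delta^q\,\chi\!\left(\frac{t-\alpha_j}{\delta}\right)\prod_{k\in S}\frac{t-c_k}{\delta}$$
vanishes at every node. Its derivatives of orders $0,\dots,q$ are bounded by a constant $K_q\ge1$ that depends only on $q$ and $\chi$. On the interval in (2.6),
$$|\Psi|\ge2^{-q}\prod_{i=0}^{q-1}\epsilon_{2j-i}.$$
Hence (2.6) holds with $\psi_j=2^{-j-3}\Psi/K_q$ and $\eta_j=2^{-j-q-5}/K_q$.

If $q=\infty$, take
$$\psi_j(t)=2^{-j-3}\prod_{k=-1}^{2j}\frac{t-c_k}{j+4},\qquad\eta_j=2^{-j-5}(2j+8)^{-2j-2}.$$
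Then (2.6) holds, and $|\psi_j|\le2^{-j-3}$ on the complex disk $|t|\le j+3$. By Cauchy's estimate, the same bound holds for $\psi_j'$ and $\psi_j''$ on $[0,1]$.

II. *Moving the zero.* The values of $h_j$ at the nodes determine $c_{2j+1}$. Choose $\alpha_{j+1}=\alpha_j\pm2\epsilon_{2j+1}$ so that $|c_{2j+1}-\alpha_{j+1}|\ge2\epsilon_{2j+1}$. Since $|h_j(\alpha_{j+1})|\le4\epsilon_{2j+1}$, (2.6) provides $\tau_j\in[-1,1]$ such that
$$h_{j+1}=h_j+\tau_j\psi_j$$
vanishes at $\alpha_{j+1}$. As $\sum_j2^{-j-3}=1/4$, we have $h_{j+1}\in\mathcal N$. The runs on $h_j$ and $h_{j+1}$ share $c_1,\dots,c_{2j+1}$.

For odd $k=2i+1$ with $0\le i\le j$,
$$|c_k-\alpha_{j+1}|\ge2\epsilon_k-\sum_{l>i}2\epsilon_{2l+1}\ge\epsilon_k .$$
For even $k$ with $2\le k\le2j+2$, we use induction on $k$. Apply Lemma 2.1 and (2.2) to $h_{j+1}$. They show that $|c_k-\alpha_{j+1}|$ is at least $\gamma$ times the product of the distances from $\alpha_{j+1}$ to two distinct earlier nodes. This includes the case $r=b$, since all distances are at most $1$. Therefore
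$$|c_k-\alpha_{j+1}|\ge\gamma\epsilon_{k-1}\epsilon_{k-2}=\epsilon_k,$$
and (2.5) holds for $j+1$.

III. *Passing to the limit.* The $h_j$ converge in $C^q[0,1]$ when $q$ is finite, and locally uniformly in the complex plane when $q=\infty$. The limit $h$ lies in $\mathcal N\cap\mathcal S_q$, and its zero is $\lim\alpha_j$. It agrees with $h_j$ at $c_{-1},\dots,c_{2j}$, so it generates the same trial points. By (2.5), $w_{2j}\ge\epsilon_{2j}$.

Let $M_k=\max_{i\le k}\log(1/\epsilon_i)/\lambda_i$. Since $\log(1/\eta_j)=O((j+1)^2)$, comparing (2.4) with (2.3) gives
$$M_k\le M_{k-1}+O(k^2/\lambda_k).$$
The increments are summable, so the $M_k$ have a finite upper bound $M$. Thus $\epsilon_{2j}\ge\exp(-M\rho_q^{\,j})$. ∎

To attain this order, we shift the first point of each double step slightly to the right of $\alpha^*$. The second point is then a secant point of the two most accurate nodes.

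**SHIFTED DOUBLE STEP** ($q$ finite, $h$ convex, current bracket $[a,b]$).

- D1. Set $c=(a+b)/2$ and go to D3 if this is the first double step, if there are fewer than $q$ distinct nodes, or if the preceding double step did not at least halve the width.
- D2. Let $x_1,\dots,x_q$ be the distinct nodes with the smallest values of $|h|$. Put $y_i=h(x_i)$, ordered so that $|y_1|\le\dots\le|y_q|$. Let $P$ be the polynomial of degree less than $q$ with $P(y_i)=x_i$, and set
$$c=P(0)+\bigl|y_1\cdots y_q\log|y_2|\bigr|.$$
If $c\notin(a,b)$, replace it by $(a+b)/2$.
- D3. Evaluate $h$ at $c$ and at $\bar c=\min\{b,\operatorname{secant}(a,c)\}$, and then update the bracket.

**THEOREM 2.4.** *For finite $q\ge2$, the shifted double step defines a paired search whose order is at least $\rho_q$ for every $h\in\mathcal S_q$.*

*Proof.* The search is paired by Theorem 1.1. Assume that it never finds $\alpha^*$. By D1, the width is halved at least once in any two consecutive double steps. The points $c$ are therefore distinct and converge to $\alpha^*$, and so $y_q\to0$. Also, after the initial steps, D2 is reached at least once in any two consecutive double steps.

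The quantities $|h(x)|$ and $|x-\alpha^*|$ are within constant factors of each other. Since $h^{-1}\in C^q$, the interpolation error satisfies $P(0)-\alpha^*=O(|y_1\cdots y_q|)$. The formula in D2 thus gives
$$c-\alpha^*=(1+o(1))\bigl|y_1\cdots y_q\log|y_2|\bigr|.\tag{2.7}$$
In a sufficiently late step this is positive and $o(|y_1|)$, so $c\in(\alpha^*,b)$ is accepted. By (2.1),
$$\alpha^*-\bar c=\left(\frac{h''(\alpha^*)}{2h'(\alpha^*)}+o(1)\right)(\alpha^*-a)(c-\alpha^*).\tag{2.8}$$
The new bracket $[\bar c,c]$ is less than half as wide as the old one. Consequently, D2 is used in every later step, and each new trial point has a smaller value of $|h|$ than all earlier nodes.

Eventually, then, $x_1,\dots,x_q$ are the last $q$ trial points and $a$ is the last one. With $E_k=\log(1/|c_k-\alpha^*|)$, equations (2.7) and (2.8) become
$$E_k=(1+o(1))\sum_{i=1}^qE_{k-i}\quad(k\text{ odd}),\qquad E_k=(1+o(1))(E_{k-1}+E_{k-2})\quad(k\text{ even}).$$
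Fix $\theta\in(0,1)$. By (2.3) and induction, there is $K>0$ such that $E_k\ge K\theta^k\lambda_k$ for all large $k$. Since $w_{2j}\le2e^{-E_{2j-1}}$ for large $j$, the order is at least $\theta^2\rho_q$. Let $\theta\to1$. ∎

## 3. Worst-case analysis for strongly convex functions

We now consider $\mathcal C(\mu,L)$ and write $V_0=\log\kappa$. In this section and the next, $C$ and $K$ denote constants that depend only on $\kappa$ and may change from line to line.

A *state* consists of points $a<R<b$ and values $h(a)<0<h(b)$. Define
$$s_-=\frac{-h(a)}{R-a},\qquad s_+=\frac{h(b)}{b-R},\qquad V=\log\frac{s_+}{s_-},\qquad\frac1d=\frac1{R-a}+\frac1{b-R}.$$
Thus $V$ measures the corner of the broken line through $(a,h(a))$, $(R,0)$, and $(b,h(b))$. The length $d$ is within a factor of $2$ of the distance from $R$ to the nearer endpoint.

Replacing $R$ by $R-u$, where $0\le u<R-a$, lowers $V$ by
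$$\Delta(u)=\log\frac{1+u/(b-R)}{1-u/(R-a)}=\log\left(1+\frac{u/d}{1-u/(R-a)}\right).$$
Since $d<R-a$, we have
$$\Delta(u)\ge\log(1+u/d),\qquad\text{and}\qquad\Delta(u)\le-\log(1-u/d)\ \text{ if }u<d.\tag{3.1}$$

Our searches keep $R$ as an upper bound for $\alpha^*$. Its initial value is
$$R=\min\{a-h(a)/\mu,\ b-h(b)/L\},\tag{3.2}$$
for which $\alpha^*\le R<b$, $s_-\ge\mu$, and $V\le V_0$. When a trial point $x\in(a,b)$ replaces the endpoint $\hat x$ on its side of $\alpha^*$, we set
$$R'=\min\{R,\operatorname{secant}(x,\hat x)\}.\tag{3.3}$$
Primes on state variables refer to the updated state.

**LEMMA 3.1.** *Let $h\in\mathcal C$ be convex and let $a<\alpha^*\le R<b$. Then*
$$V\ge0\qquad\text{and}\qquad R-\alpha^*\le d(e^V-1).\tag{3.4}$$
*After an update (3.3) with $x\ne\alpha^*$, we have $a'<\alpha^*\le R'<b'$, $s_-'\ge s_-$, and*
$$V'\le V-\Delta(R-R').\tag{3.5}$$

*Proof.* Convexity gives $h[\alpha^*,b]\ge h[a,\alpha^*]$, which says that $V\ge\Delta(R-\alpha^*)$. Now (3.4) follows from (3.1).

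Let $z=\operatorname{secant}(x,\hat x)$. By (1.4), $z\ge R'\ge\alpha^*$. If $x<\alpha^*$, then
$$\frac{h(x)}{h(a)}=\frac{z-x}{z-a}\ge\frac{R'-x}{R'-a}.$$
If $x>\alpha^*$, then $z<x$ and
$$\frac{h(x)}{h(b)}=\frac{x-z}{b-z}\le\frac{x-R'}{b-R'}.$$
In both cases $s_-'\ge-h(a)/(R'-a)$ and $s_+'\le h(b)/(b-R')$, which gives the remaining claims. ∎

**ALGORITHM.** *Minimax search* (given $\mu$, $L$, and $n\ge3$).

- M1. Evaluate $h(1/2)$, reduce to the convex case, update the bracket, and define $R$ by (3.2).
- M2. For $k=n-2,n-3,\dots,2$, evaluate $h$ at $c=R-d\,(1-e^{-\omega V/k})$ and update the state by (3.3).
- M3. Evaluate $h$ at $R$ and at $\max\{a,R-d(e^V-1)\}$.

**THEOREM 3.2.** *For every $h\in\mathcal C(\mu,L)$ and $n\ge3$, the minimax search satisfies $w_n\le n^C(\omega V_0)^n/n!$.*

*Proof.* We may assume that $\alpha^*$ is not found. Then $V>0$ whenever a point is chosen in M2, since $V=0$ would give $c=R=\alpha^*$. Also $c\in(a,R)$, because $d<R-a$. We show that each pass through M2 satisfies
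$$d'(V')^{k-1}\le\frac\omega k\,e^{C/k}\,dV^k.\tag{3.6}$$

If $h(c)<0$, then $d'\le R-c\le\omega dV/k$ and $V'\le V$, so (3.6) holds.

Suppose that $h(c)>0$. Put $u=R-R'$ and write $\Delta(u)=sV/k$. By Lemma 3.1, $\Delta(u)\le V\le\log\kappa$. Hence (3.1) gives
$$u/d\le e^{\Delta(u)}-1\le\Delta(u)+\tfrac\kappa2\Delta(u)^2 .$$
Since $1-e^{-x}\ge x-x^2/2$ for $x\ge0$, we obtain
$$d'\le c-R'=u-(R-c)\le\frac{dV}k\left(s-\omega+\frac{V_0(\kappa s^2+1)}{2k}\right).$$
With $\theta=1-1/k\ge1/2$, inequality (3.5) gives
$$(V')^{k-1}\le V^{k-1}(1-s/k)^{k-1}\le V^{k-1}e^{-\theta s}.$$
The function $(\kappa s^2+1)e^{-s/2}$ is bounded for $s\ge0$. Moreover, because $\omega=e^{-1-\omega}$,
$$\max_{s\ge0}\,(s-\omega)e^{-\theta s}=\frac{e^{-1-\theta\omega}}\theta=\frac{\omega e^{\omega/k}}\theta=\omega\bigl(1+O(1/k)\bigr).$$
Multiplying the bounds for $d'$ and $(V')^{k-1}$ proves (3.6).

At the start of M2, $d\le1$ and $V\le V_0$. Repeated use of (3.6) shows that, at its end,
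$$dV\le n^C\,\frac{\omega^{n-3}V_0^{n-2}}{(n-2)!}.$$
By (3.4), the two points in M3 enclose $\alpha^*$, so $w_n\le d(e^V-1)\le\kappa\,dV$. Enlarging $C$ completes the proof. ∎

For the lower bound, we answer the queries of a search from a *reference function*. This is a convex, piecewise linear member of $\mathcal C(\mu,L)$ that agrees with all previous answers. On the current bracket, it is the broken line through $(a,h(a))$, $(R,0)$, and $(b,h(b))$. Initially $a=0$, $R=1/2$, $b=1$, $s_-=\mu$, and $s_+=L$, so that $d=1/4$ and $V=V_0$.

A *shift by $u$* replaces $R$ by $R-u$ and leaves the function unchanged outside $(a,b)$. It raises $s_-$ and lowers $s_+$. If $\Delta(u)\le V$, these slopes remain ordered, and the result is again a reference function.

**LEMMA 3.3.** *Let $0<\tau\le1/8$ and $2\tau\le V$. Any trial point $c$ can be given a nonzero answer, consistent with a new reference function, so that the following hold.*

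(a) *If $|c-R|=pd$ with $p\ge\omega\tau$, then $V'=V$ and $d'\ge pd/(1+p)$.*

(b) *If $|c-R|<\omega\tau d$, then $V\ge V'\ge V-(1+\omega+2\tau)\tau>V-2\tau$ and $d'\ge\tau d/(1+2\tau)$.*

*Proof.* In case (a), answer from the current reference function. If $c\notin(a,b)$, the state is unchanged. Otherwise $c$ replaces an endpoint. In either event $1/d'\le1/d+1/(pd)$.

In case (b), first shift by $u=(1+\omega)\tau d\le d/2$. By (3.1) and the inequality $-\log(1-x)\le x+x^2$ on $[0,\frac12]$,
$$\Delta(u)\le(1+\omega+2\tau)\tau<2\tau\le V,$$
so the shift is allowed. Answer from the shifted function. The point $c$ becomes the right endpoint, with $c-R'\ge\tau d$, while $R'-a\ge d/2$. Thus $1/d'\le1/(\tau d)+2/d$. ∎

**THEOREM 3.4.** *For any search and any $n\ge3$, there are two convex functions in $\mathcal C(\mu,L)$ that give the same values at $0,1,c_1,\dots,c_n$ and whose zeros differ by at least $n^{-C}(\omega V_0)^n/n!$.*

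*Proof.* Let $k_0=\lceil8V_0\rceil+4$. Number the $n$ queries by $k=n+k_0,\dots,k_0+1$, and answer query $k$ by Lemma 3.3 with $\tau=V/k$. We claim that
$$d'(V')^{k-1}\ge\frac\omega k\,e^{-(4V_0+4)/k}\,dV^k.\tag{3.7}$$

In case (a), this follows from $V'=V$ and $d'\ge\omega\tau d\,e^{-\tau}$.

In case (b), put $x=1+\omega+2\tau\le2$. Then $d'\ge\tau d\,e^{-2\tau}$ and
$$(V'/V)^{k-1}\ge(1-x/k)^k\ge e^{-x-x^2/k}\ge\omega\,e^{-2\tau-4/k}.$$
Since $\tau\le V_0/k$, (3.7) follows in this case too.

Multiplying the inequalities (3.7), we find that the final state satisfies
$$dV^{k_0}\ge n^{-C}\,\frac{k_0!\,\omega^nV_0^{n+k_0}}{(n+k_0)!}.$$
As $V\le V_0$, this gives $dV\ge n^{-C}(\omega V_0)^n/n!$ with a larger $C$.

By (3.1), one more shift by $u=d(1-e^{-V})\ge dV/\kappa$ is allowed. The reference functions before and after this shift agree at every node, and their zeros differ by $u$. ∎

The bracket contains both zeros, so Theorems 3.2 and 3.4 together prove (1.3). The same lower bound, divided by $2$, applies to the worst-case error of any point estimate of $\alpha^*$.

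The ratio of consecutive terms of $(\omega V_0)^n/n!$ is $\omega V_0/(n+1)$. A bounded number of extra evaluations therefore absorbs the factors $n^{\pm C}$. Hence the least number of evaluations that guarantees width $\epsilon$ is
$$\min\left\{n:\frac{(\omega\log\kappa)^n}{n!}\le\epsilon\right\}+O(1)\qquad(\epsilon\to0,\ \kappa\text{ fixed}).\tag{3.8}$$

## 4. Worst-case analysis for alternating and paired searches

For convex $h\in\mathcal C(\mu,L)$, the slope $m(t)=h[t,\alpha^*]$ is nondecreasing and takes values in $[\mu,L]$. When $a<c<\alpha^*$, formula (2.1) gives
$$0\le\operatorname{secant}(a,c)-\alpha^*\le(\alpha^*-c)\,\frac{\alpha^*-a}{c-a}\,\frac{m(c)-m(a)}\mu.\tag{4.1}$$

We first show that alternation halves the leading exponent in (1.3), and that secant² attains this halved exponent.

**THEOREM 4.1.** *For all sufficiently large $n$, depending only on $\kappa$, every alternating search satisfies*
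$$\sup_{h\in\mathcal C(\mu,L)}w_n\ge K^{-n}n^{-n/2},$$
*while secant² satisfies $w_n\le K^nn^{-n/2}$ for every $h\in\mathcal C(\mu,L)$.*

*Proof.* For the lower bound, put $\tau=V_0/(4n)$ and $\sigma=1-\kappa^{-1/2}$, and take $n$ so large that $\tau\le\min\{1/8,\sigma\}$. Answer all $n$ queries by Lemma 3.3. Then $V\ge V_0/2$ throughout, and every step has $d'\ge\omega\tau d/2$.

After a positive answer, Lemma 2.1 forces the next trial point to satisfy $c\le\operatorname{secant}(a,b)$. Write $\operatorname{secant}(a,b)=R-u$. The broken line through this point has no corner, so $\Delta(u)=V$. By (3.1), $u\ge d(1-e^{-V})\ge\sigma d$. Hence case (a) of Lemma 3.3 applies to $c$, and $d'\ge\sigma d/2$.

The answers alternate in sign, so all but at most $n/2+1$ steps are of this kind. Therefore
$$w_n\ge d\ge\tfrac14(\sigma/2)^n(\omega\tau/2)^{n/2+1},$$
which is the stated lower bound.

For the upper bound, assume that $h$ is convex and that $\alpha^*$ is not found. Let $[a_j,b_j]$ be the bracket after $j$ steps (1.1), and put $e_j=\alpha^*-a_j$ and $f_j=b_j-\alpha^*$. The identity
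$$\operatorname{secant}(x,y)-\alpha^*=(x-\alpha^*)\bigl(1-m(x)/h[x,y]\bigr),$$
used at each endpoint, gives $e_j\le(1-1/\kappa)e_{j-1}$ and $e_j\le\kappa f_{j-1}$. Inserting these in (4.1) yields
$$f_j\le\kappa^2f_{j-1}\,\frac{m(a_j)-m(a_{j-1})}\mu .$$
The fractions on the right are nonnegative and have sum at most $\kappa$. By the arithmetic-geometric mean inequality, $f_j\le(\kappa^3/j)^j$. Since $w_{2j+1}\le w_{2j}\le(\kappa+1)f_{j-1}$, the result follows. ∎

Each $h\in\mathcal S_2$ belongs to some $\mathcal C(\mu,L)$. Thus secant² converges on $\mathcal S_2$ from the bracket $[0,1]$, and [6, Theorem 4.2] shows that it attains the order in Theorem 2.2.

A paired search can recover the full leading exponent.

**THEOREM 4.2.** *Given $\mu$, $L$, and a sufficiently large $n$, there is a paired search such that*
$$w_n\le K^n(\log n)^{n/2}\,n^{-n}\quad\text{for every }h\in\mathcal C(\mu,L).$$

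*Proof.* Put $\tau=(\log n)/n$. Each double step evaluates $h$ at some $c\in(a,b)$ and then at the point $\bar c$ of Theorem 1.1, so the search is paired on all of $\mathcal C$. The first double step uses $c=1/2$, after which $R$ is defined by (3.2). Later steps use $c=R-\tau d$ and apply (3.3) after each evaluation inside the bracket. If $R\notin(a,b)$, which cannot happen for $h\in\mathcal C(\mu,L)$, they use the midpoint instead.

Let $h\in\mathcal C(\mu,L)$ be convex, and assume that $\alpha^*$ is not found. Call a double step after the first *good* if $h(c)<0$. If $h(c)>0$, then $R-R'>\tau d$, and $V$ falls by at least $\log(1+\tau)$. Since $0\le V\le V_0$, this happens $O(n/\log n)$ times. The first $n$ evaluations therefore contain $g+1$ good steps, where
$$n/2-O(n/\log n)\le g\le n/2.$$

Let $D$ be the distance from $\alpha^*$ to the nearest node, which never increases. Since $s_-\ge\mu$, we have $R-a\le\kappa(\alpha^*-a)$. Also $b-R\le b-\alpha^*$, and so $d\le\kappa D$. In a good step, for large $n$,
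$$\alpha^*-c\le\tau d\le\kappa\tau D\le(\alpha^*-a)/2.$$
By (4.1), the step multiplies $D$ by at most $2\kappa\tau\,(m(c)-m(a))/\mu$. The sum of these factors over all good steps is at most $2\kappa^2\tau$. Hence, after $g$ good steps,
$$D\le(2\kappa^2\tau/g)^g.$$

The next good step leaves a bracket of width at most $-h(c)/\mu\le\kappa^2\tau D\le D$. Therefore $w_n\le(K\log n/n^2)^g$. Since $n^{n-2g}=e^{O(n)}$, this is the stated bound. ∎

## 5. Conclusions

Table 5.1 collects the optimal rates. In its last row, $\Lambda=\log(1/\epsilon)/\log\log(1/\epsilon)$ and $\epsilon\to0$ with $\kappa$ fixed.

**TABLE 5.1.** *Optimal rates for deterministic searches that sample $\phi'$.*

| | Alternating | Paired |
|---|---|---|
| Order on $\mathcal S_2$ ($\phi\in C^3$) | $1+\sqrt2$ | $(3+\sqrt5)/2$ |
| Order on $\mathcal S_3$ ($\phi\in C^4$) | $1+\sqrt2$ | $3$ |
| Supremum of orders on $\mathcal S_\infty$ | $1+\sqrt2$ | $2+\sqrt2$ |
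| Evaluations for width $\epsilon$ on $\mathcal C(\mu,L)$ | $(2+o(1))\Lambda$ | $(1+o(1))\Lambda$ |

The iteration secant² attains every entry in the alternating column. The paired column is reached, or approached in the case of $\mathcal S_\infty$, by changing only the first point of the double step. For unrestricted searches on $\mathcal C(\mu,L)$, formula (3.8) gives the optimal number of evaluations to within an additive constant.

These results concern the accuracy of the enclosure, rather than the work needed to satisfy the Wolfe conditions, and we have not tested the new searches numerically. The searches of Theorems 3.2 and 4.2 use $\mu$, $L$, and the evaluation budget. The lower bounds do not cover randomized searches or searches that use values of $\phi$ to place trial points. The bounds for alternating and paired searches also require the guarantee on all of $\mathcal C$, so they need not hold if it is demanded only under additional information about higher derivatives.
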